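\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tfin}{\Theta^{\mathrm{fin}}}
\newcommand{\Tci}{\Theta^{\mathrm{ci}}}
\newcommand{\TN}{\Theta^{\mathrm{ci}}_N}
\newcommand{\TNM}{\Theta^{\mathrm{bci}}_{N,M}}

\title{Robust Forecast Aggregation by Randomized Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust aggregator merges forecasts so as to minimize its worst-case regret
against an omniscient aggregator. For two agents whose signals are independent
given a binary state, \citet{guo} proved that a near-optimal $L$-Lipschitz
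aggregator can be computed in time $\tilde O(L^{77}/\epsilon^{79})$. We give a
short, self-contained proof of this theorem and of its companions for discrete
reports and for finite families of information structures. One algebraic
identity, applied to two random roundings, replaces the original sensitivity
and covering analysis. The running time becomes $\tilde O(\epsilon^{-10})$ for
every $L$, and the same proof gives an approximation scheme when no Lipschitz
condition is imposed.
\end{abstract}

\section{Introduction}

A decision-maker who holds several forecasts of an event has to turn them into
one number. Bayes' rule does this optimally, but it needs the joint
distribution of the event and the forecasters' evidence, and its answer can be
very sensitive to that distribution. Suppose that two weather services with
conditionally independent evidence each give a storm probability $1\%$. If the
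prior probability is $1\%$, the correct aggregate is $1\%$. If the prior is
$0.01\%$, the correct aggregate is about $50\%$.

\citet{abs} asked for the aggregator with the least worst-case regret when the
distribution is unknown. \citet{guo} gave a fully polynomial time approximation
scheme (FPTAS) for this problem over Lipschitz aggregators. Their algorithm
runs online learning on a finite grid of information structures. Because of
examples like the one above, most of their proof goes into showing that the
grid represents all information structures. This paper gives a direct proof of
that step.

\subsection{Problem, Settings, and Results}

Let $R(f,\theta)$ be the expected loss of an aggregator $f$ on an information
structure $\theta$, minus that of an omniscient aggregator. The task is to
attain $\inf_{f\in\F}\sup_{\theta\in\Theta}R(f,\theta)$ up to an additive
$\epsilon$. Our main target is the Lipschitz theorem of \citet{guo}. We also
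prove their other two theorems, and we assume none of their lemmas.

\begin{center}
\begin{tabular}{lll}
\toprule
Setting & \citet{guo} & This paper\\
\midrule
Finite family & FPTAS (Theorem 4.2) & FPTAS (Theorem~\ref{thm:finite})\\
Reports in multiples of $1/N$ & $\tilde O(N^5\epsilon^{-13/2})$ (Theorem 5.1)
  & $\tilde O(N^4\epsilon^{-3})$ (Theorem~\ref{thm:discrete})\\
$L$-Lipschitz aggregators & $\tilde O(L^{77}\epsilon^{-79})$ (Theorem 6.1)
  & $\tilde O(\epsilon^{-10})$ (Theorem~\ref{thm:lip})\\
Unrestricted aggregators & not covered
  & $\tilde O(\epsilon^{-7})$ (Theorem~\ref{thm:lip})\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Framework Overview}

The original proof works with the omniscient posterior, a ratio $A/(A+B)$ in
which $A$ and $B$ are the weights of the two states. It removes the regions
where the ratio is unstable, bounds their probability, and builds a Lipschitz
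extension of the rest. It then constructs coverings in total variation and
earth mover's distance by derivative estimates and a transport plan analyzed
in three cases. We work with $A$ and $B$ themselves, and need none of these
steps.

\begin{description}
\item[Insensitivity] The regret at a pair of reports is a maximum of linear
functions of $(A,B)$ with coefficients in $[-1,1]$. It is therefore
$1$-Lipschitz in $(A,B)$. A three-term identity shows that $A$ and $B$ move
little on average when the reports move little on average
(Lemma~\ref{lem:key}).
\item[Rounding the Prior] With a small probability, replace each report by an
endpoint of $[0,1]$. This puts the prior on a grid
(Proposition~\ref{prop:prior}).
\item[Rounding the Reports] Round each report to a neighboring grid point
without bias. Averaging an aggregator over this rounding is bilinear
interpolation, so Jensen's inequality applies
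(Proposition~\ref{prop:reports}).
\end{description}

The only outside tool beyond elementary facts is the ellipsoid method. As in
the original proof, it solves a quadratic program. It is not needed for
discrete reports or for unrestricted aggregators.

\section{Related Work}

\paragraph{Robust Information Aggregation}
The model is due to \citet{abs}. So are the product formula for the regret and
the reduction to two signals per agent (Lemmas~\ref{lem:formula}
and~\ref{lem:binary}); the underlying Bayes formula appears in
\citet{bordley}. The closest work is \citet{guo}, from which we take the
algorithm, the finite family of structures, and the computation of best
responses by quadratic programming and bilinear interpolation. Our
contribution is the analysis of the discretization error. Later papers treat
base rate neglect \citep{kww}, richer queries \citep{fmnw}, and unknown state
values \citep{cpt}. The last also gives a closed-form aggregator for the
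present model, with regret evaluated numerically as $0.022599$. We are not
aware of another proof of the discrete or Lipschitz theorem, or of an earlier
FPTAS for unrestricted aggregators.

\paragraph{Rounding \& Calibration}
Unbiased rounding of forecasts is a standard device in calibration
\citep{kf}, and comparing a forecast with a nearby calibrated one is the theme
of \citet{bghn}. \citet{lc} relate aggregation to learning the joint
distribution of the state and the reports. Lemma~\ref{lem:key} is in the same
spirit: it compares the joint distribution in which rounded reports are noisy
copies of the posteriors with one in which they are the true posteriors.

\paragraph{Online Learning \& Zero-Sum Games}
Section~\ref{sec:finite} is the multiplicative weights argument of
\citet{fs}, included for completeness. Its use with a best response oracle and
a small cover for prior-independent design follows \citet{hjs} and
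\citet{guo}.

\section{Problem Statement}

\paragraph{Min-max Problem}
An information structure $\theta$ is a joint distribution of a state $\omega$
and private signals $s=(s_i)$. Agent $i$ sends a report $x_i$ determined by
$s_i$ and $\theta$, and an aggregator $f$ maps $x=(x_i)$ to a prediction. For a
loss $\ell$ with values in $[0,1]$, put
\[
R(f,\theta)=\E_\theta\,\ell(f(x),\omega)-\inf_g\E_\theta\,\ell(g(s),\omega),
\qquad R(f,\Theta)=\sup_{\theta\in\Theta}R(f,\theta).
\]
All functions are measurable. Since $f(x)$ is itself a function of $s$, we have
$0\le R\le1$. We call $f^*$ \emph{$\epsilon$-optimal} for $(\F,\Theta)$ if
$R(f^*,\Theta)\le\inf_{f\in\F}R(f,\Theta)+\epsilon$. This is automatic for
$\epsilon\ge1$, so we assume $0<\epsilon<1$. Running times count operations on
real numbers. As in \citet{guo}, evaluating $R(f,\theta)$ costs $O(1)$ when
$\theta$ has a constant number of possible report vectors.

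\subsection{Binary State and Two Conditionally Independent Agents}

Except in Section~\ref{sec:finite}, the state is $\omega\in\{0,1\}$, the loss
is $\ell(z,\omega)=(z-\omega)^2$, and two agents report
$x_i=\Pr[\omega=1\mid s_i]$. Let $\Tci$ be the family of structures, with
arbitrary signal spaces, in which $s_1$ and $s_2$ are independent given
$\omega$. Let $\F_\infty$ be the set of all aggregators $[0,1]^2\to[0,1]$, and
let $\F_L$ consist of those with $|f(x)-f(y)|\le L\|x-y\|_1$ for all $x,y$.

\paragraph{Properties}
Write $\mu=\Pr[\omega=1]$ for the prior and $q_i$ for the law of $x_i$. Both
$q_1$ and $q_2$ have mean $\mu$. For $0<\mu<1$ define
\[
A_\mu(x)=\frac{x_1x_2}{\mu},\qquad B_\mu(x)=\frac{(1-x_1)(1-x_2)}{1-\mu},
\]
and define the weighted regret of predicting $z\in[0,1]$ at $x$ by
\begin{equation}\label{eq:r}
r_\mu(z,x)=\max_{g\in[0,1]}\Big\{A_\mu(x)\big(\ell(z,1)-\ell(g,1)\big)
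 +B_\mu(x)\big(\ell(z,0)-\ell(g,0)\big)\Big\}.
\end{equation}
This function is nonnegative (take $g=z$) and convex in $z$.

\begin{lemma}[Product Formula]\label{lem:formula}
Let $\theta\in\Tci$ have prior $\mu\in(0,1)$, and let $X_1\sim q_1$ and
$X_2\sim q_2$ be independent. Then
\[
R(f,\theta)=\E\,r_\mu(f(X),X).
\]
Conversely, any two laws on $[0,1]$ with a common mean $\mu\in(0,1)$ are the
report laws of some $\theta\in\Tci$.
\end{lemma}

\begin{proof}
By Bayes' rule, the law of $s_i$ given $\omega=1$ has density $x_i/\mu$ with
respect to its marginal law. Given $\omega=0$ the density is
$(1-x_i)/(1-\mu)$. By conditional independence, a predictor $g(s)$ therefore
has expected loss $\E[A_\mu(x)\ell(g(s),1)+B_\mu(x)\ell(g(s),0)]$, where $s_1$
and $s_2$ are now drawn independently from their marginals. The integrand is
minimized pointwise by $g=A_\mu/(A_\mu+B_\mu)$, or by any value if
$A_\mu=B_\mu=0$. Subtracting this minimum from the loss of $f$ gives the
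formula.

For the converse, let $\omega=1$ with probability $\mu$. Draw the signals
independently from $s_i\,q_i(ds_i)/\mu$ if $\omega=1$, and from
$(1-s_i)\,q_i(ds_i)/(1-\mu)$ if $\omega=0$. Then $s_i\sim q_i$ and $x_i=s_i$.
\end{proof}

If $\mu\in\{0,1\}$, both agents report $\mu$ and the regret is
$(f(\mu,\mu)-\mu)^2$. So in every case we may identify $\theta$ with the pair
$(q_1,q_2)$.

\paragraph{Dimension Reduction}
Let $[1/N]=\{0,\frac1N,\dots,1\}$, and let $\TN\subset\Tci$ consist of the
structures whose reports lie in $[1/N]$. Let $\TNM\subset\TN$ consist of those
in which $\mu\in[1/M]$ and each $q_i$ has at most two support points. Such a
law is determined by its support and its mean, so $\TNM$ has $O(N^4M)$ members
and can be listed in that time. It contains the two structures with
$\mu\in\{0,1\}$.

\begin{lemma}\label{lem:binary}
If $\theta\in\TN$ has its prior in $[1/M]$, then $R(f,\theta)\le R(f,\TNM)$ for
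every $f$.
\end{lemma}

\begin{proof}
We may assume $0<\mu<1$. With $\mu$ and $q_2$ fixed, Lemma~\ref{lem:formula}
shows that the regret is linear in $q_1$. The possible $q_1$ form the polytope
$\{q\ge0:\sum_yq(y)=1,\ \sum_yy\,q(y)=\mu\}$, where $y$ ranges over $[1/N]$.
There are two equality constraints, so each vertex has at most two nonzero
entries. Replace $q_1$ by a maximizing vertex, and then do the same for $q_2$.
\end{proof}

\section{Warm-up: Finite Set of Information Structures}\label{sec:finite}

Here the number of agents and the form of their reports are arbitrary. A
\emph{$\delta$-best response} to a distribution $w$ on a finite family $\Tfin$
is an $f\in\F$ that minimizes $\E_{\theta\sim w}R(f,\theta)$ over $\F$ up to an
additive $\delta$.

\begin{theorem}[Finite Setting]\label{thm:finite}
Let $\Tfin$ consist of $n$ structures, each with a constant number of possible
report vectors, and let $\ell\in[0,1]$ be convex in the prediction.
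Algorithm~\ref{alg} returns a $(3\epsilon/5)$-optimal aggregator for
$(\F,\Tfin)$, which belongs to $\F$ if $\F$ is convex. It uses
$T=O(\epsilon^{-2}\log 2n)$ best responses and $O(nT)$ further operations. In
particular, it is an FPTAS if $\delta$-best responses take time
$\mathrm{poly}(n,1/\delta)$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Multiplicative weights against best responses}\label{alg}
Set $\eta=\epsilon/5$ and $T=1+\lfloor\eta^{-2}\ln n\rfloor$\;
\For{$t=1,\dots,T$}{
Let $w^t$ be the distribution on $\Tfin$ with
$w^t_\theta\propto\exp\big(\eta\sum_{\tau<t}R(f^\tau,\theta)\big)$\;
Let $f^t$ be an $\eta$-best response to $w^t$\;
}
Return $f^*=\frac1T\sum_{t=1}^Tf^t$\;
\end{algorithm}

This is the algorithm of \citet{guo}, written with the standard sign and step
size for a maximizing player.

\begin{proof}
Let $V=\inf_{f\in\F}R(f,\Tfin)$. An average is at most a maximum, so
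$\E_{\theta\sim w^t}R(f^t,\theta)\le V+\eta$. Put
$W_t=\sum_\theta\exp(\eta\sum_{\tau\le t}R(f^\tau,\theta))$, so that $W_0=n$.
Since $e^a\le1+a+a^2$ on $[0,1]$,
\[
\frac{W_t}{W_{t-1}}=\E_{\theta\sim w^t}\,e^{\eta R(f^t,\theta)}
\le1+\eta(V+\eta)+\eta^2\le e^{\eta(V+2\eta)}.
\]
By convexity, every $\theta\in\Tfin$ satisfies
\[
R(f^*,\theta)\le\frac1T\sum_{t=1}^TR(f^t,\theta)\le\frac{\ln W_T}{\eta T}
\le\frac{\ln n}{\eta T}+V+2\eta\le V+3\eta.
\]
Updating the weights takes $O(n)$ operations per round.
\end{proof}

\section{Two Conditionally Independent Agents: Discrete Reports}

\begin{theorem}[Discrete Setting]\label{thm:discrete}
For every $N\ge1$, an $\epsilon$-optimal aggregator for $(\F_\infty,\TN)$ can
be computed in time $O(N^4\epsilon^{-3}\log(2N/\epsilon))$.
\end{theorem}

\paragraph{Proof Sketch}
After Lemma~\ref{lem:binary}, it remains to put the prior on a grid. We first
bound the effect of an arbitrary perturbation of the reports. We then choose a
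perturbation that moves their mean into $[1/M]$.

\subsection{Regret is Insensitive to Perturbing the Reports}

\begin{lemma}\label{lem:key}
Let $(X_1,Y_1)$ and $(X_2,Y_2)$ be independent pairs of $[0,1]$-valued random
variables, with $\E X_i=\mu\in(0,1)$ and $\E Y_i=\mu'\in(0,1)$ for $i=1,2$. Let
$\theta'\in\Tci$ have the laws of $Y_1,Y_2$ as its report laws. Then for every
aggregator $f$,
\[
\E\,r_\mu(f(Y),X)\le R(f,\theta')+2D,\qquad\text{where }
D=\E|X_1-Y_1|+\E|X_2-Y_2|+|\mu-\mu'|.
\]
\end{lemma}

\begin{proof}
We have the identity
\[
\frac{X_1X_2}{\mu}-\frac{Y_1Y_2}{\mu'}
=(X_1-Y_1)\frac{X_2}{\mu}+(X_2-Y_2)\frac{Y_1}{\mu'}
 +(\mu'-\mu)\frac{Y_1}{\mu'}\frac{X_2}{\mu}.
\]
The factors within each term on the right are independent, and $X_2/\mu$ and
$Y_1/\mu'$ are nonnegative with mean $1$. Hence
$\E|A_\mu(X)-A_{\mu'}(Y)|\le D$. The same argument for $1-X_i$ and $1-Y_i$
gives $\E|B_\mu(X)-B_{\mu'}(Y)|\le D$. The loss differences in \eqref{eq:r} lie
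in $[-1,1]$, so for every $z$,
\[
r_\mu(z,X)\le r_{\mu'}(z,Y)+|A_\mu(X)-A_{\mu'}(Y)|+|B_\mu(X)-B_{\mu'}(Y)|.
\]
Set $z=f(Y)$, take expectations, and apply Lemma~\ref{lem:formula} to
$\theta'$.
\end{proof}

\subsection{Rounding the Prior Costs $O(1/M)$}

\begin{proposition}\label{prop:prior}
For every aggregator $f$ and all $N\ge1$ and $M\ge2$,
\[
R(f,\TN)\le R(f,\TNM)+10/M.
\]
\end{proposition}

\begin{proof}
Let $\theta=(q_1,q_2)\in\TN$ have prior $\mu$. We may assume $0<\mu<1$, since
otherwise $\theta\in\TNM$. If $\mu\le1/2$, put $b=1$ and
$\mu'=\lceil M\mu\rceil/M$. Otherwise put $b=0$ and
$\mu'=\lfloor M\mu\rfloor/M$. In both cases $0<\mu'<1$ and
$\mu'=(1-p)\mu+pb$, where
\[
p=|\mu'-\mu|/|b-\mu|\le2/M.
\]
Draw $X_i\sim q_i$ independently. Using two further independent coins, set
$Y_i=b$ with probability $p$ and $Y_i=X_i$ otherwise. Then $Y_i$ lies in
$[1/N]$ and has mean $\mu'$, so the laws of $Y_1,Y_2$ define a structure
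$\theta'\in\TN$ with prior in $[1/M]$. Also
$\E|X_i-Y_i|=p|b-\mu|=|\mu'-\mu|\le1/M$, so $D\le3/M$.

With probability $(1-p)^2$, independently of $X$, neither report is replaced.
Since $r_\mu\ge0$, Lemmas~\ref{lem:formula} and~\ref{lem:key} give
\[
(1-p)^2R(f,\theta)\le\E\,r_\mu(f(Y),X)\le R(f,\theta')+6/M.
\]
The left side is at least $R(f,\theta)-4/M$ because $R\le1$. Finally,
$R(f,\theta')\le R(f,\TNM)$ by Lemma~\ref{lem:binary}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:discrete}}

Given a distribution $w$ on $\TNM$ and a point $y\in[1/N]^2$, put
\[
\alpha_y=\E_{\theta\sim w}\Pr\nolimits_\theta[\omega=1,x=y],\qquad
\beta_y=\E_{\theta\sim w}\Pr\nolimits_\theta[\omega=0,x=y].
\]
The two probabilities are $q_1(y_1)q_2(y_2)A_\mu(y)$ and
$q_1(y_1)q_2(y_2)B_\mu(y)$ when $0<\mu<1$. Each structure contributes to at
most four points $y$, so all these numbers can be computed in time $O(N^4M)$.
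Up to a constant independent of $f$, the quantity
$\E_{\theta\sim w}R(f,\theta)$ equals
\begin{equation}\label{eq:phi}
\Phi(f)=\sum_{y\in[1/N]^2}\Big(\alpha_y(1-f(y))^2+\beta_yf(y)^2\Big).
\end{equation}
An exact best response in $\F_\infty$ is
$f(y)=\alpha_y/(\alpha_y+\beta_y)$, with the value $1/2$ wherever this is
undefined.

Run Algorithm~\ref{alg} on $\TNM$ with $M=\lceil25/\epsilon\rceil$. By
Proposition~\ref{prop:prior}, Theorem~\ref{thm:finite}, and the inclusion
$\TNM\subset\TN$,
\[
R(f^*,\TN)\le R(f^*,\TNM)+\tfrac25\epsilon\le\inf_fR(f,\TNM)+\epsilon
\le\inf_fR(f,\TN)+\epsilon.
\]
There are $O(\epsilon^{-2}\log(2N/\epsilon))$ rounds, each of cost
$O(N^4/\epsilon)$.\qed

\section{Two Conditionally Independent Agents: Lipschitz Aggregators}

\begin{theorem}[Lipschitz Aggregators]\label{thm:lip}
Let $0<L\le\infty$, $N=\lceil10/\epsilon\rceil$, and
$M=\lceil50/\epsilon\rceil$. Algorithm~\ref{alg}, run on $\TNM$ with the best
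responses of Lemma~\ref{lem:br}, returns an aggregator $f^*\in\F_L$ with
\[
R(f^*,\Tci)\le\inf_{f\in\F_L}R(f,\Tci)+\epsilon.
\]
Its running time is $O(\epsilon^{-10}\log^2(2/\epsilon))$, uniformly in $L$.
For $L\ge N$, including $L=\infty$, it is $O(\epsilon^{-7}\log(2/\epsilon))$.
\end{theorem}

This improves the bound
$O(L^{77}\epsilon^{-79}\log(L^{13}\epsilon^{-14}))$ of \citet{guo} whenever
$L$ is bounded away from zero. Appendix~\ref{app} covers the remaining case, in
which $L$ tends to zero with $\epsilon$.

\paragraph{Proof Sketch}
A second use of Lemma~\ref{lem:key} shows that an interpolated aggregator does
almost as well on $\Tci$ as on $\TN$. Interpolation also preserves the
Lipschitz condition, so best responses can be computed on the grid.

\subsection{Rounding the Reports Costs $O(1/N)$}

Let $U_1,U_2$ be independent and uniform on $[0,1)$. For $a\in[0,1]$ put
$\rho_i(a)=\lfloor Na+U_i\rfloor/N\in[1/N]$. If $\lambda$ is the fractional
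part of $Na$, this rounds $a$ up with probability $\lambda$ and down otherwise.
Hence
\begin{equation}\label{eq:round}
\E\rho_i(a)=a,\qquad
\E|\rho_i(a)-a|=\frac{2\lambda(1-\lambda)}{N}\le\frac1{2N}.
\end{equation}
The \emph{interpolant} of a table $h:[1/N]^2\to[0,1]$ is the aggregator
\[
\hat h(x)=\E\,h(\rho_1(x_1),\rho_2(x_2)).
\]
It agrees with $h$ on the grid and depends linearly on $h$. Each of its values
is a weighted average of at most four entries of the table.

\begin{proposition}\label{prop:reports}
Every interpolant satisfies $R(\hat h,\Tci)\le R(\hat h,\TN)+2/N$.
\end{proposition}

\begin{proof}
Let $\theta=(q_1,q_2)\in\Tci$, where again we may assume $0<\mu<1$. Draw
$X_i\sim q_i$ independently of each other and of $U_1,U_2$, and put
$Y_i=\rho_i(X_i)$. By \eqref{eq:round}, the laws of $Y_1,Y_2$ define a
structure $\theta'\in\TN$ with the same prior, and $D\le1/N$. Since
$\hat h(X)=\E[\hat h(Y)\mid X]$, Jensen's inequality and Lemma~\ref{lem:key}
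give
\[
R(\hat h,\theta)=\E\,r_\mu(\hat h(X),X)\le\E\,r_\mu(\hat h(Y),X)
\le R(\hat h,\theta')+2/N.\qedhere
\]
\end{proof}

\subsection{Lipschitz Best Responses are Efficient}

We use the ellipsoid method in the following form
\citep[Theorem 2.4]{bubeck}. Let $K\subset\mathbb R^d$ be a convex body that
contains a ball of radius $a$ and lies in a given ball of radius $\kappa a$.
Let $\Phi:K\to[-1,1]$ be continuous and convex. Then a point of $K$ minimizing
$\Phi$ up to $\delta<1$ is found in $O(d^2\log(2\kappa/\delta))$ steps. A step
uses one separation query for $K$, at most one evaluation of $\Phi$ and a
subgradient, and $O(d^2)$ further operations.

\begin{lemma}[Efficient Best Response]\label{lem:br}
For $0<L\le\infty$ and $0<\delta<1$, every distribution on $\TNM$ has a
$\delta$-best response in $\F_L$ that is an interpolant. One can be computed in
time $O(N^4M+N^8\log(2N/\delta))$, and in time $O(N^4M)$ if $L\ge N$.
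\end{lemma}

\begin{proof}
Let $d=(N+1)^2$, and let $K\subset[0,1]^d$ be the polytope of tables whose
values at adjacent grid points differ by at most $L/N$. Every $f\in\F_L$
restricts to a table in $K$. Conversely, every $h\in K$ is $L$-Lipschitz on the
grid, by summing along a shortest grid path. Each $\rho_i$ is nondecreasing for
fixed $U_i$, so by \eqref{eq:round},
\[
|\hat h(x)-\hat h(y)|\le L\sum_{i=1}^2\E|\rho_i(x_i)-\rho_i(y_i)|=L\|x-y\|_1.
\]
Thus $\hat h\in\F_L$. It suffices to compute the coefficients of \eqref{eq:phi}
in time $O(N^4M)$, minimize $\Phi$ over $K$ up to $\delta$, and interpolate.

If $L\ge N$, then $K=[0,1]^d$ and the closed form after \eqref{eq:phi} applies.
If $L\le\delta/2$, every table in $K$ is within $L$ of a constant, and
replacing it by that constant changes $\Phi$ by at most $2L\le\delta$. So the
best constant, $\sum_y\alpha_y$, suffices. Otherwise, $K$ lies between the
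balls of radii $L/(2N)$ and $(N+1)/2$ around the constant table $1/2$, so
$\kappa\le2N(N+1)/\delta$. Checking the $O(d)$ constraints and evaluating
$\Phi$ and its gradient take time $O(d)$. The ellipsoid method therefore takes
time $O(d^4\log(2N/\delta))$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lip}}

The output $f^*$ is an average of interpolants in $\F_L$, so it is itself an
interpolant in $\F_L$. Our choice of $N$ and $M$ gives
$2/N+10/M\le2\epsilon/5$. By Propositions~\ref{prop:reports}
and~\ref{prop:prior}, Theorem~\ref{thm:finite}, and the inclusion
$\TNM\subset\Tci$,
\[
R(f^*,\Tci)\le R(f^*,\TNM)+\tfrac25\epsilon
\le\inf_{f\in\F_L}R(f,\TNM)+\epsilon\le\inf_{f\in\F_L}R(f,\Tci)+\epsilon.
\]
The family $\TNM$ has $O(\epsilon^{-5})$ members, so there are
$O(\epsilon^{-2}\log(2/\epsilon))$ rounds. By Lemma~\ref{lem:br} with
$\delta=\epsilon/5$, a round costs $O(\epsilon^{-8}\log(2/\epsilon))$, or
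$O(\epsilon^{-5})$ if $L\ge N$.\qed

\section{Conclusion and Discussion}

Propositions~\ref{prop:prior} and~\ref{prop:reports} show that every table,
however irregular, satisfies
\[
R(\hat h,\Tci)\le R(\hat h,\TNM)+\frac2N+\frac{10}M.
\]
The Lipschitz condition is thus unnecessary for tractability. It also costs
little when it is wanted. For an integer $L\ge1$, restrict any aggregator to
$[1/L]^2$ and interpolate. The result is $L$-Lipschitz, and by
Proposition~\ref{prop:reports} its worst-case regret is larger by at most
$2/L$. These bounds do not decide whether the optimal regret equals the lower
bound $(5\sqrt5-11)/8$ of \citet{abs}.

\appendix
\section{Vanishing Lipschitz Constants}\label{app}

Nothing above depends on this appendix. The time bound printed by \citet{guo}
becomes negative as $L\to0$, so it needs interpretation there. We show that
time $O(1+L^{77}\epsilon^{-79})$ is achievable for all $L>0$. If
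$L>\sqrt\epsilon/8$, then $L^{77}\epsilon^{-79}=\Omega(\epsilon^{-40})$ and
Theorem~\ref{thm:lip} suffices. If $L\le\sqrt\epsilon/8$, no computation is
needed, because $f_0(x)=\frac12+L(x_1+x_2-1)\in\F_L$ is $\epsilon$-optimal.

To see this, first take $\mu=1/2$, let agent 1 observe the state, and let agent
2 observe nothing. Every $f\in\F_L$ has $f(1,\frac12)-f(0,\frac12)\le L$, so
its regret is at least $(1-L)^2/4$.

Now take any $\theta\in\Tci$ and put $v_i=\E[x_i(1-x_i)]\in[0,\frac14]$. Since
$\E[(x_i-\frac12)(\omega-\frac12)]=\frac14-v_i$, expanding the square shows
that $f_0$ has loss at most $\frac14-L+2L(v_1+v_2)+L^2$. The omniscient loss is
at least $v_1v_2$. This is trivial for $\mu\in\{0,1\}$. Otherwise, by the proof
of Lemma~\ref{lem:formula} and with $0/0=0$, that loss equals
\[
\E\,\frac{A_\mu(X)B_\mu(X)}{A_\mu(X)+B_\mu(X)}
=\E\,\frac{X_1(1-X_1)X_2(1-X_2)}{(1-\mu)X_1X_2+\mu(1-X_1)(1-X_2)}\ge v_1v_2.
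\]
Finally, $(1-4v_1)(1-4v_2)\ge0$ and $L\le1/8$ give
$2L(v_1+v_2)\le L/2+v_1v_2$. Hence
$R(f_0,\theta)\le\frac14-\frac L2+L^2\le(1-L)^2/4+\epsilon$.

\end{document}
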